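# Optimal Extensive-Form Correlated Equilibrium in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for optimal extensive-form correlated equilibrium (EFCE) in two-player games without chance moves work with correlation plans, which have one entry per relevant sequence pair. A game tree with $N$ nodes can have $\Theta(N^2)$ such pairs, so an iteration that is linear in the dimension can be quadratic in the input. We ask whether this cost is inherent. The answer depends on how incentive violations are measured. Under the usual measure, the largest gain from disobeying one recommendation, we compute an $\varepsilon$-optimal EFCE in total time $\tilde O(N/\varepsilon^3)$, whatever the depth and branching factor of the game. When a player's gains are summed over recommendations, we give an $\tilde O(N^2/\varepsilon^2)$ algorithm and show that the exponent of $N$ is optimal under the Orthogonal Vectors conjecture.

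## 1 Introduction

In an *extensive-form correlated equilibrium* (EFCE), a mediator draws a plan for each player and discloses each move only when it is about to be played. Optimizing over EFCEs is NP-hard in general. In two-player games without chance moves, it is a linear program over the polytope $\Xi$ of *correlation plans* (von Stengel & Forges, 2008). Farina et al. (2019a) recast this program as a saddle-point problem. Farina et al. (2019b) then decomposed $\Xi$ into scaled extensions and obtained a regret minimizer whose iterations are linear in the number of relevant sequence pairs. Later work obtained a $1/T$ rate with equally cheap proximal steps (Farina et al., 2021) and covered some games with chance (Farina & Sandholm, 2020; Zhang et al., 2022).

The number of relevant pairs can be far larger than the input. It is already $\Theta(N^2)$ in a centipede game with $N$ nodes. To our knowledge, no subquadratic algorithm for optimal EFCE was known, even for constant error.

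In this paper, we determine when quadratic time can be avoided. For the error measure of Farina et al. (2019b), we solve the whole problem in time $\tilde O(N/\varepsilon^3)$ (Theorem 1). For fixed $\varepsilon$, this is asymptotically less than the worst-case cost of writing down one correlation plan. For the stricter measure that sums gains over recommendations, we achieve time $\tilde O(N^2/\varepsilon^2)$ (Theorem 2) and prove a conditional lower bound with the same exponent of $N$ (Theorem 3).

Our mediator first chooses the leaf at which play should end, and then chooses each player's off-path behavior separately. Celli et al. (2019) used this separation to build an oracle for normal-form coarse correlated equilibria. Implemented directly, it needs a regret minimizer of size $N$ for each of $N$ leaves. Our main idea is that $O(\varepsilon^{-1}\log N)$ regret minimizers suffice, provided that they are shared among leaves according to a partition refined during self-play.

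Several tools come from earlier work. Self-play with sampled moves goes back to Grigoriadis & Khachiyan (1995). Balanced sampling appears in Farina et al. (2020) and Bai et al. (2022). Our local update is closest to that of Fiegel et al. (2023), who combine fixed sampling with subtree-dependent learning rates. Their bound grows polynomially with depth, so we give an analysis that is independent of depth and holds on many faces of the strategy polytope at once. Splitting frequently visited cells is familiar from contextual bandits (Slivkins, 2014). The data structures adapt heavy paths (Sleator & Tarjan, 1983) and dynamic expression trees (Cohen & Tamassia, 1995).

## 2 Preliminaries

We consider a two-player perfect-recall game with no chance moves, $N\ge2$ nodes and leaf set $Z$. The utilities $u_1,u_2$ and an objective $w$, such as $(u_1+u_2)/2$, map $Z$ to $[0,1]$. The opponent of Player $i$ is $-i$.

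The set $\Sigma_i$ of *sequences* of Player $i$ consists of $\varnothing$ and her pairs $(I,a)$ of an information set and an action. We write $\sigma(I)$ for the parent sequence of $I$, and $\sigma_i(h)$ for her last sequence before node $h$. We write $\sigma\preceq\tau$ if $\sigma$ equals $\tau$ or is an ancestor of it. Her strategies form the *treeplex*

$$Q_i=\Big\{x\ge0:\ x[\varnothing]=1,\ \sum_a x[I,a]=x[\sigma(I)]\text{ for all her information sets } I\Big\},$$

whose vertices are her pure plans. The face of strategies that play a sequence $s$ is $Q_i(s)=\{x\in Q_i:x[s]=1\}$. If Player $i$ uses $x$ and her opponent uses $y$, node $h$ is reached with probability $x[\sigma_i(h)]\,y[\sigma_{-i}(h)]$, and her expected utility is denoted $u_i(x,y)$.

### 2.1 Approximately Optimal EFCE

A mediator is a distribution $\nu$ over pure profiles $\pi=(\pi_1,\pi_2)$. Let $z_\pi$ be the leaf reached by $\pi$, and let $w(\nu)=\mathbb E\,w(z_\pi)$. A sequence pair is *relevant* if one sequence is empty or the two information sets have nodes on a common root-to-leaf path. The polytope $\Xi$ consists of the vectors $\xi[\sigma_1,\sigma_2]=\mathbb E\,\pi_1[\sigma_1]\pi_2[\sigma_2]$, indexed by relevant pairs.

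A *trigger* is a nonempty sequence $\sigma=(I,a)\in\Sigma_i$. Suppose that Player $i$ switches to $x\in Q_i(\sigma(I))$ when $a$ is recommended at $I$. With $Z_I$ the set of leaves below $I$, her gain is

$$\gamma_\nu(\sigma,x)=\mathbb E_{\pi\sim\nu}\Big[\pi_i[\sigma]\sum_{z\in Z_I}u_i(z)\,x[\sigma_i(z)]\,\pi_{-i}[\sigma_{-i}(z)]-\mathbf 1[\sigma\preceq\sigma_i(z_\pi)]\,u_i(z_\pi)\Big].\tag{1}$$

**Definition 1.** A mediator $\nu$ is an *$\varepsilon$-EFCE* if all gains (1) are at most $\varepsilon$. It is an *$\varepsilon$-optimal EFCE* if also $w(\nu)\ge\mathrm{OPT}-\varepsilon$, where $\mathrm{OPT}$ is the largest objective value of an exact EFCE.

The largest gain is the quantity minimized and plotted by Farina et al. (2019b). It puts little constraint on rarely recommended moves, which is why Section 5 also treats a stricter measure.

### 2.2 Computational Conventions

Running times count operations on real numbers, including $\exp$, $\ln$ and uniform sampling. We do not analyze rounding. The notation $\tilde O$ hides factors polylogarithmic in $N$, $1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability. To *compute* a mediator means to build a data structure that samples from it, using $\tilde O(1)$ time per recommendation.

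We replace every information set with more than two actions by a balanced binary tree of information sets. This at most doubles $N$ and preserves the pure plans. Triggers, and their parent sequences $\sigma(I)$, always refer to the original information sets.

## 3 Scripts: A Hierarchical Description of Correlation

### 3.1 Construction of the Set of Scripts

**Definition 2.** A *script* is a triple $m=(z,y_1,y_2)$ with $z\in Z$ and $y_j\in Q_j(\sigma_j(z))$ for $j=1,2$. It denotes the mediator that draws the two plans independently according to $y_1$ and $y_2$.

Obedient play under a script ends at $z$, and every pure profile is a script. Without chance moves, gains take a simple form. Both statements below are proved in Appendix A.

**Lemma 1.** *For every script $m=(z,y_1,y_2)$, trigger $\sigma=(I,a)\in\Sigma_i$ and $x\in Q_i(\sigma(I))$,*

$$\gamma_m(\sigma,x)=\mathbf 1[\sigma\preceq\sigma_i(z)]\,\big(u_i(x,y_{-i})-u_i(z)\big).\tag{2}$$

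Each face $Q_i(s)$ is itself a treeplex, obtained by deleting the actions that conflict with $s$. Let $\mathcal M$ be the treeplex that first chooses $z$ and has copies of $Q_1(\sigma_1(z))$ and $Q_2(\sigma_2(z))$ side by side below that choice. Its points describe mixtures of scripts.

**Proposition 1.** *The polytope $\Xi$ is a linear image of $\mathcal M$, a treeplex with $O(N^2)$ sequences.*

### 3.2 One Regret Minimizer for All Faces $Q(s)$

Fix a treeplex $Q$ with $n$ sequences and at most two actions per information set, and fix $\eta\in(0,1/2]$. Let $n_\sigma$ count the sequences $\tau\succeq\sigma$, and put $n_J=\sum_a n_{(J,a)}$. The *balanced strategy* $\mu\in Q$ plays $a$ at $J$ with probability $\mu(a|J)=n_{(J,a)}/n_J$. Let $\beta_J$ be the least power of two that is at least $n_J/\mu[\sigma(J)]$.

For a cumulative loss vector $L\ge0$, define

$$V_\sigma=L[\sigma]+\sum_{J:\,\sigma(J)=\sigma}V_J,\qquad V_J=-\frac{\beta_J}{\eta}\ln\sum_a\mu(a|J)\,e^{-\eta V_{(J,a)}/\beta_J},\tag{3}$$

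and let $\rho(a|J)$ be proportional to $\mu(a|J)e^{-\eta V_{(J,a)}/\beta_J}$.

Given a sequence $s$, call $J$ *forced* if $(J,a)\preceq s$ for some action $a$. Let $x^s(L)\in Q(s)$ take that action at forced sets and follow $\rho$ elsewhere. Let $F^s(L)$ be the root value of (3) when the rule at each forced set is replaced by $V_J=V_{(J,a)}$. Write $\mathbf e_\sigma$ for a unit vector.

**Lemma 2** (Appendix B). *For every $s$, we have $F^s(0)=0$, and:*

*(a) $F^s(L)\le\langle L,x\rangle+2n\ln n/\eta$ for all $x\in Q(s)$.*

*(b) If $0\le c\le1/\mu[\sigma]$, then $(1-\eta)\,c\,x^s(L)[\sigma]\le F^s(L+c\,\mathbf e_\sigma)-F^s(L)\le c$.*

Thus one vector $L$ serves all the faces. It can also be maintained quickly, even in deep games.

**Lemma 3** (Appendix C). *A data structure of size $O(n)$, built in $\tilde O(n)$ time, supports each of the following in $\mathrm{polylog}(n)$ time: increasing one entry of $L$, evaluating $F^s(L)$ for any $s$, and evaluating $x^s(L)[\sigma]$ for any $s,\sigma$.*

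**Lemma 4** (Appendix C). *After $O(N)$ preprocessing, the leaf reached by a pair of strategies can be sampled with $O(\log^2N)$ operations and queries to their entries.*

### 3.3 Regret Minimizer for a Union of Faces

Consider a finite set of *anchors*. Each anchor $k$ has at most two *components*, each a face $Q(s)$ of some treeplex. A *decision* $(k,x)$ consists of an anchor and a point in each of its components. For example, scripts are decisions whose anchors are leaves.

A *sparse loss* $\hat\ell$ gives each anchor a scalar in $[0,2]$. It also gives each component of that anchor an increment $c\,\mathbf e_\sigma$ with $0\le c\le1/\mu[\sigma]$. Its value $\hat\ell(k,x)$ is the scalar plus the inner products of the increments with $x$.

Let $n\ge2$ bound both the number of anchors and the number of sequences of each treeplex. After $t$ rounds, let $G_t(k)$ be the sum of the scalars received by $k$, plus $F^s(L)$ for each component, where $L$ is the sum of that component's increments. In round $t$, the *anchored learner* draws $k_t$ with probability proportional to $\exp(-\eta G_{t-1}(k)/(4n))$. Its point $x_t$ is $x^s(L)$ in each component of $k_t$.

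**Proposition 2** (Appendix B). *Let $\delta\in(0,1/2]$ and $T\ge n\ln(n/\delta)/\eta^2$. Suppose that in round $t$ a function $\ell_t$ from decisions to $[0,2]$ is drawn, independently of $k_t$ given the earlier rounds. The learner then receives a sparse loss whose expectation, given everything so far, is $\ell_t$. Put*

$$\Lambda=\sum_{t=1}^T\mathbb E[\ell_t(k_t,x_t)\mid\text{rounds before }t].$$

*For an absolute constant $C$, with probability at least $1-2\delta$,*

$$\Lambda-C\eta T\ \le\ G_T(k)\ \le\ \sum_{t=1}^T\ell_t(k,x)+C\eta T\qquad\text{for all decisions }(k,x),\tag{4}$$

*and drawing $k_1,\dots,k_T$ takes $O(T)$ evaluations of single values $G_t(k)$ and $O(T\log n)$ further time.*

## 4 Sharing Regret Minimizers among Leaves

Fix a target $\theta\in[0,1]$. The mediator plays scripts against a *deviator*, whose decision $d$ is either a deviation $(\sigma,x)$ or a test $*$ of the objective. The deviator receives

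$$g(m,(\sigma,x))=\gamma_m(\sigma,x),\qquad g(m,*)=\theta-w(z).$$

Both sides will use anchored learners. The deviator's anchors are $*$, with no component, and the triggers $(I,a)$, with component $Q_i(\sigma(I))$. We can take $n=N$ on both sides. The remaining obstacle is the indicator in (2), which gives different anchors different loss histories.

### 4.1 Example

In a centipede game, the players alternately choose to stop or go. List the sequences of Player 1 as $\varnothing,\mathrm{stop}_1,\mathrm{go}_1,\mathrm{stop}_2,\mathrm{go}_2,\dots$. The trigger $\mathrm{go}_j$ affects exactly the leaves whose sequence lies in the suffix starting at $\mathrm{go}_j$. Once the deviator has tried every $j$, there can be $\Theta(N)$ different loss vectors, each of length $\Theta(N)$.

Now divide the list into a few intervals, and charge an interval only if it lies entirely within the suffix. Leaves in one interval then share a loss vector. Only the interval where the suffix starts is treated incorrectly. If this happens often to the same interval, we halve it. A leaf can go through only $O(\log N)$ halvings, so it suffers few errors overall.

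### 4.2 An Adaptive Partition of the Sequences

Set $T=\lceil N\ln(N/\delta)/\eta^2\rceil$, $\lambda=\lceil\log_2N\rceil$ and $H=\lceil\eta T/\lambda\rceil$. List each $\Sigma_i$ in depth-first order, so that $D_\sigma=\{\tau:\tau\succeq\sigma\}$ is an interval. We maintain a partition of each list into intervals called *cells*, starting with one cell per list.

For a trigger $\sigma\in\Sigma_i$, put $e_t(z,\sigma)=1$ if the cell containing $\sigma_i(z)$ at the start of round $t$ is contained in $D_\sigma$. Otherwise put $e_t(z,\sigma)=0$. Let $g_t$ be $g$ with the indicator in (2) replaced by $e_t(z,\sigma)$.

A trigger $\sigma$ *cuts* a cell if the cell meets both $D_\sigma$ and its complement. Let $m_t=(z_t,y_{t,1},y_{t,2})$ and $d_t$ be the decisions in round $t$. A cell is *hit* in that round if it contains $\sigma_1(z_t)$ or $\sigma_2(z_t)$, or if the trigger of $d_t$ cuts it. When a non-singleton cell has been hit in $H$ rounds, we split it as evenly as possible into two cells with no hits.

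**Lemma 5** (Appendix D). *There are $O(\lambda/\eta)$ cells at all times. For every script $m$ and every deviator decision $d$,*

$$\sum_{t=1}^T|g_t(m,d_t)-g(m,d_t)|\le4\eta T,\qquad\sum_{t=1}^T|g_t(m_t,d)-g(m_t,d)|\le4\eta T.$$

### 4.3 A Nearly-Linear-Time Algorithm

Let $\mu_i$ be the balanced strategy of $Q_i$. Each round $t=1,\dots,T$ has four steps.

1. **Decisions.** The two learners independently draw $m_t$ and $d_t$.

2. **Mediator's loss.** If $d_t=*$, each leaf $z$ gets the scalar $1+\theta-w(z)$. If $d_t=(\sigma,x)$ with $\sigma\in\Sigma_i$, sample a leaf $z'$ from $(x,\mu_{-i})$. Each leaf $z$, with $e=e_t(z,\sigma)$, gets the scalar $1-e\,u_i(z)$. Its component for Player $-i$ gets the increment
$$\frac{e\,u_i(z')}{\mu_{-i}[\sigma_{-i}(z')]}\,\mathbf e_{\sigma_{-i}(z')}.$$

3. **Deviator's loss.** Anchor $*$ gets the scalar $1-\theta+w(z_t)$. For each $i$, sample a leaf $z''$ from $(\mu_i,y_{t,-i})$. Each trigger $\sigma\in\Sigma_i$, with $e=e_t(z_t,\sigma)$, gets the scalar $1-e+e\,u_i(z_t)$ and the increment
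$$\frac{e\,(1-u_i(z''))}{\mu_i[\sigma_i(z'')]}\,\mathbf e_{\sigma_i(z'')}.$$

4. **Update.** Apply these losses, with all other increments zero. Then record the hits and split cells.

The run returns the uniform mixture $\nu$ of $m_1,\dots,m_T$. This is a distribution over plans, so its correlation plan is exactly feasible. Although the losses are defined anchor by anchor, only $O(\lambda/\eta)$ distinct loss vectors have to be stored. Appendix D combines this with $\eta=\Theta(\varepsilon)$ and a binary search over $\theta$ to prove our main result.

**Theorem 1.** *In a two-player perfect-recall game with $N$ nodes and no chance moves, an $\varepsilon$-optimal EFCE can be computed with probability at least $1-\delta$ in time $\tilde O(N/\varepsilon^3)$.*

## 5 Deviations with Many Triggers

A player may plan to disobey at many different recommendations. The triggers at which she first disobeys form an antichain under $\preceq$, and their gains add.

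**Definition 3.** A mediator $\nu$ is a *strong $\varepsilon$-optimal EFCE* if $w(\nu)\ge\mathrm{OPT}-\varepsilon$ and $\sum_{\sigma\in S}\gamma_\nu(\sigma,x_\sigma)\le\varepsilon$ for every antichain $S$ of one player's triggers and all continuations $x_\sigma$.

For $\varepsilon=0$ this agrees with Definition 1. Running the learner of Section 3 on all of $\mathcal M$ gives the following bound.

**Theorem 2** (Appendix E). *In the games of Theorem 1, a strong $\varepsilon$-optimal EFCE can be computed with probability at least $1-\delta$ in time $\tilde O(N^2/\varepsilon^2)$.*

The *Orthogonal Vectors* (OV) problem asks whether two sets of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each. The OV conjecture states that for every $\alpha>0$ there is $c$ such that no randomized $O(n^{2-\alpha})$-time algorithm solves it for $d=\lceil c\log_2n\rceil$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Our reduction applies in whichever machine model the conjecture is assumed.

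**Theorem 3** (Appendix F). *Assume the OV conjecture. For every $\alpha\in(0,1)$ there is a constant $\varepsilon>0$ such that no $O(N^{2-\alpha})$-time algorithm computes a strong $\varepsilon$-optimal EFCE with probability $9/10$. This holds for $w=(u_1+u_2)/2$ in two-player games of depth four without chance moves.*

An $(\varepsilon/N)$-optimal EFCE is a strong $\varepsilon$-optimal EFCE. Hence, under the same conjecture, Theorem 1 cannot be improved to $\tilde O(N/\varepsilon^b)$ for any $b<1$, and exact optimal EFCE requires time $N^{2-o(1)}$.

## 6 Conclusions

In two-player games without chance moves, approximately optimal EFCE can be computed without enumerating the relevant sequence pairs. The exponent of $N$ is one when triggers are tested individually. For small constant error and under the OV conjecture, it is two when their gains are summed. These guarantees are asymptotic, and we have not implemented the algorithms. The best exponent of $1/\varepsilon$ in Theorem 1, conditionally between one and three, remains open, as does an extension to public chance moves.

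## A Scripts

**Proof of Lemma 1.** All pure profiles drawn by $m$ reach $z$, so by linearity it suffices to treat a pure profile $\pi$ reaching $z$.

Suppose the first term in (1) is nonzero. Then $\pi_i[\sigma]=1$, and $\pi_{-i}$ takes all its actions on the path to some node $h\in I$. With no chance moves, $\pi$ reaches $h$ and plays $a$, so $\sigma\preceq\sigma_i(z)$. Thus both terms vanish when $\sigma\not\preceq\sigma_i(z)$.

If $\sigma\preceq\sigma_i(z)$, then $\pi_i[\sigma]=1$. Moreover, $(x,\pi_{-i})$ reaches the node of $I$ above $z$ with probability one. The sum over $Z_I$ is therefore $u_i(x,\pi_{-i})$. ∎

**Proof of Proposition 1.** Fix a script and a relevant pair with $y_1[\sigma_1]y_2[\sigma_2]>0$. We claim that $\sigma_j\preceq\sigma_j(z)$ for some $j$. This is clear if a sequence is empty. Otherwise let $\sigma_j=(I_j,a_j)$, and assume by symmetry that $h\in I_1$ lies above a node of $I_2$. Then $\sigma_2(h)\preceq\sigma_2$, so the child of $h$ under $a_1$ is reached with positive probability. It must lie on the path to $z$, which proves the claim.

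Consequently $\xi[\sigma_1,\sigma_2]$ equals $y_2[\sigma_2]$ if $\sigma_1\preceq\sigma_1(z)$, equals $y_1[\sigma_1]$ if $\sigma_2\preceq\sigma_2(z)$, and is zero otherwise. For fixed $z$ this is linear in $(y_1,y_2)$. Summing these maps over $z$ gives a linear map from $\mathcal M$ to $\Xi$. It is onto because every pure profile is a script. ∎

## B Analysis of the Anchored Learner

**Proof of Lemma 2.** The identity $F^s(0)=0$ is immediate. Put $B_\sigma=n_\sigma/\mu[\sigma]$ and $B_J=n_J/\mu[\sigma(J)]$. Then

$$B_\varnothing=n,\qquad B_{(J,a)}=B_J,\qquad B_\sigma=\frac1{\mu[\sigma]}+\sum_{J:\,\sigma(J)=\sigma}B_J.$$

So $B$ is nonincreasing down the tree, and $1\le1/\mu[\sigma]\le B_\sigma\le n$. Induction from the leaves gives

$$\sum_{\sigma\succeq\tau}\frac{x[\sigma]}{\mu[\sigma]}=x[\tau]B_\tau\qquad\text{for all }x\in Q\text{ and all }\tau.\tag{5}$$

(a) At an unforced set, $V_J\le V_{(J,a)}+(\beta_J/\eta)\ln(1/\mu(a|J))$ for every $a$. Average these inequalities according to $x$. Using $\beta_J\le2B_J$ and (5),

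$$F^s(L)-\langle L,x\rangle\le\frac2\eta\sum_{(J,a)}x[J,a]\,B_{(J,a)}\ln\frac1{\mu(a|J)}=\frac2\eta\sum_\sigma\frac{x[\sigma]}{\mu[\sigma]}\ln\frac1{\mu[\sigma]}\le\frac{2n\ln n}\eta.$$

(b) Let $\Delta_v$ be the increase at vertex $v$ of the recursion defining $F^s$. Only $\sigma$ and its ancestors change, and $\Delta_\sigma=c$. Consider $(J,a)\preceq\sigma$, and let $p$ be the probability with which $x^s(L)$ chooses $a$ at $J$. Descendants of unforced sets are unforced, so

$$\Delta_{\sigma(J)}=\Delta_J,\qquad e^{-\eta\Delta_J/\beta_J}=1-p+p\,e^{-\eta\Delta_{(J,a)}/\beta_J}.$$

This also holds at forced sets, where $p\in\{0,1\}$. It gives $0\le\Delta_J\le\Delta_{(J,a)}$, and hence the upper bound.

Put $\kappa=\eta\mu[\sigma]$. Since $\beta_J\ge B_\sigma\ge1/\mu[\sigma]$, we have $\kappa\ge\eta/\beta_J$. Jensen's inequality yields $1-e^{-\kappa\Delta_J}\ge p\,(1-e^{-\kappa\Delta_{(J,a)}})$. Multiplying along the path and using $\kappa c\le\eta$,

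$$\kappa\Delta_\varnothing\ge1-e^{-\kappa\Delta_\varnothing}\ge x^s(L)[\sigma]\,(1-e^{-\kappa c})\ge(1-\eta)\,\kappa c\,x^s(L)[\sigma].\qquad∎$$

**Proof of Proposition 2.** For adapted variables $X_t\in[0,b]$ with conditional means $\bar X_t$, each of

$$\sum_tX_t\le(1+\eta)\sum_t\bar X_t+\frac{b\iota}\eta,\qquad\sum_tX_t\ge(1-\eta)\sum_t\bar X_t-\frac{b\iota}\eta\tag{6}$$

fails with probability at most $e^{-\iota}$. This is Markov's inequality for the exponential supermartingales obtained from $e^{\pm\eta r}\le1+(\pm\eta+\eta^2)r$ on $[0,1]$. We use (6) $O(n^2)$ times, so some $\iota=O(\ln(n/\delta))$ gives total failure probability at most $\delta$. Note that $n\iota/\eta=O(\eta T)$.

*Upper bound.* Apply the first inequality to the scalars of each anchor, with $b=2$, and to each coordinate $\sigma$ of each component, with $b=1/\mu[\sigma]$. Here we condition on everything preceding the draw of $\hat\ell_t$. Weight the coordinate inequalities by $x[\sigma]$ and use (5) with $\tau=\varnothing$. Simultaneously for all $(k,x)$,

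$$\sum_t\hat\ell_t(k,x)\le(1+\eta)\sum_t\ell_t(k,x)+(2+2n)\iota/\eta.$$

Lemma 2(a) and $\ell_t\le2$ now give the upper bound in (4).

*Lower bound.* Let $p_t$ be the distribution of $k_t$, and let $x_{t,k}$ be the point that would be played at anchor $k$. Put

$$Y_t=\sum_kp_t(k)\,\hat\ell_t(k,x_{t,k})\in[0,4n],\qquad W_t=\sum_ke^{-\eta G_t(k)/(4n)}.$$

By Lemma 2(b), $(1-\eta)\hat\ell_t(k,x_{t,k})\le G_t(k)-G_{t-1}(k)\le4n$. Therefore $W_t\le W_{t-1}\exp(-\eta(1-\eta)^2Y_t/(4n))$. Since $W_0\le n$, every anchor satisfies

$$G_T(k)\ge(1-\eta)^2\sum_tY_t-4n\ln n/\eta.$$

By the independence assumption, the means of the $Y_t$ given earlier rounds sum to $\Lambda\le2T$. The second inequality of (6) gives the lower bound in (4).

*Drawing anchors.* The weights $\omega(k)=e^{-\eta G_{t-1}(k)/(4n)}$ never increase. Keep upper bounds $\tilde\omega(k)$, initially $1$, in a balanced tree of partial sums. A *trial* draws $k$ proportionally to $\tilde\omega$, evaluates $\omega(k)$, accepts with probability $\omega(k)/\tilde\omega(k)$, and then sets $\tilde\omega(k)=\omega(k)$. Repeat until acceptance. Each trial returns $k$ with probability proportional to $\omega(k)$, so the sample is exact.

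A trial with $\omega(k)<\tilde\omega(k)/2$ at least halves a stored bound. On the event (4), $G_T(k)=O(T)$, so there are $O(\sum_k\eta G_T(k)/n)=O(T)$ such trials. Every other trial accepts with probability at least $1/2$. By Azuma's inequality, $4T$ of them suffice except with probability $e^{-T/2}\le\delta$. ∎

## C Data Structures

**Proof of Lemma 3.** View sequences and information sets as the vertices of one tree. Set $\beta_{(J,a)}=\beta_J$, and let $\beta_\varnothing$ be the least power of two that is at least $n$. Then $\beta$ is nonincreasing down the tree and takes $O(\log n)$ values. Take a heavy-path decomposition, and cut its paths wherever $\beta$ changes. The route from the root to any vertex meets $O(\log n)$ of the resulting paths.

Put $E_v=e^{-\eta V_v/\beta_v}$. If $v'$ follows $v$ on a path, then $E_v$ is an affine function of $E_{v'}$:

- At a sequence, $E_v=e^{-\eta C_v/\beta_v}E_{v'}$, where $C_v$ is $L[v]$ plus the values of its other children.
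- At an information set, $E_v$ is the $\mu$-average of $E$ over its at most two children.

At the last vertex of a path, use the constant map given by (3). Store the maps of each path in a balanced tree of compositions. Any $V_v$ is then available in $O(\log n)$ time. Increasing $L[\sigma]$ changes one map on each path met on the way from $\sigma$ to the root. We update these from the bottom up, adjusting each stored sum by the change in one term.

For $\tau\prec s$, let $J_\tau$ be the child of $\tau$ toward $s$. Then

$$F^s=V_s+\sum_{\tau\prec s}(V_\tau-V_{J_\tau}).$$

If $J_\tau$ follows $\tau$ on its path, the summand is $C_\tau$, and we keep these numbers in trees of partial sums. The other $O(\log n)$ summands are evaluated directly.

Since $F^{(J,a)}-F^{\sigma(J)}=V_{(J,a)}-V_J$,

$$x^\varnothing[\sigma]=\mu[\sigma]\exp\Big(-\eta\sum_{(J,a)\preceq\sigma}\frac{F^{(J,a)}-F^{\sigma(J)}}{\beta_J}\Big).$$

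The sum telescopes on each of the $O(\log n)$ stretches where $\beta$ is constant. Finally, let $v$ be the lowest common ancestor of $s$ and $\sigma$. Then $x^s[\sigma]=0$ if $v$ is an information set, and $x^s[\sigma]=x^\varnothing[\sigma]/x^\varnothing[v]$ otherwise. ∎

**Proof of Lemma 4.** Decompose the game tree into heavy paths. The reach probability $r(h)$ costs two queries and is nonincreasing along a path. At the top $h_0$ of a path, draw $U$ uniformly from $(0,r(h_0))$ and find by binary search the last node with $r(h)\ge U$. If it is a leaf, return it. Otherwise move to its unique light child and repeat. Each exit is taken with its correct conditional probability, and there are $O(\log N)$ repetitions. ∎

## D Analysis of the Nearly-Linear-Time Algorithm

**Proof of Lemma 5.** A cell cut by $\sigma$ is not a singleton and contains an endpoint of $D_\sigma$. Hence at most four cells are hit per round, and there are at most $4T/H=O(\lambda/\eta)$ splits.

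The cell containing a fixed sequence is split at most $\lambda$ times. So that sequence lies in a non-singleton cell that is hit in at most $H\lambda\le2\eta T$ rounds.

The value $e_t(z,\sigma)$ differs from $\mathbf 1[\sigma\preceq\sigma_i(z)]$ only if $\sigma$ cuts the cell of $\sigma_i(z)$. In that case the payoff changes by at most one. For fixed $m$, an error against $d_t$ thus implies a hit on a non-singleton cell containing $\sigma_1(z)$ or $\sigma_2(z)$. For fixed $d=(\sigma,x)$, an error against $m_t$ implies a hit on a non-singleton cell containing an endpoint of $D_\sigma$. Each case involves two fixed sequences, which gives the bound $4\eta T$. For $d=*$ there is no error. ∎

**Proof of Theorem 1.**

*Correctness of one run.* The losses in Steps 2 and 3 are sparse losses. The factors $\mu$ cancel in expectation, and the reach probabilities of the leaves sum to one. Given $m_t$, $d_t$ and the earlier rounds, the expected losses are therefore $1+g_t(\cdot,d_t)$ for the mediator and $1-g_t(m_t,\cdot)$ for the deviator. The function $g_t$ is determined by the earlier rounds, and the two decisions are drawn independently. So Proposition 2 applies to both learners.

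Define

$$v=\frac1T\sum_t\mathbb E[g_t(m_t,d_t)\mid\text{rounds before }t],\qquad\hat v=1-\frac1T\min_kG^{\mathrm{dev}}_T(k).$$

The deviator's two inequalities in (4), together with Lemma 5, give

$$\max_d g(\nu,d)\le\hat v+(C+4)\eta,\qquad\hat v\le v+C\eta.$$

The mediator's inequalities and Lemma 5 give, for every script $m$,

$$v\le\frac1T\sum_tg(m,d_t)+(2C+4)\eta.$$

If $\theta\le\mathrm{OPT}$, an optimal EFCE $\nu^*$ satisfies $g(\nu^*,d)\le0$ for all $d$. Averaging over $m\sim\nu^*$ shows that $\hat v\le(3C+4)\eta$.

Choose $\eta=\varepsilon/(12C+16)$, and *accept* the run if $\hat v\le\varepsilon/4$. Every $\theta\le\mathrm{OPT}$ is accepted. Every accepted run returns an $(\varepsilon/2)$-EFCE with $w(\nu)\ge\theta-\varepsilon/2$.

*Search over $\theta$.* Run binary search over the multiples of $\varepsilon/2$, treating the first multiple above $1$ as rejected. After $O(\log(2/\varepsilon))$ runs, we have an accepted $\theta$ such that $\theta+\varepsilon/2$ is rejected. Then $\theta+\varepsilon/2>\mathrm{OPT}$, so the accepted mediator is $\varepsilon$-optimal. Rescaling $\delta$ covers all the runs.

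*Shared storage.* Let $K=O(\lambda/\eta)$ bound the number of cells. For a trigger $\sigma$, let $U(\sigma)$ be the set of current cells contained in $D_\sigma$. Any two intervals $D_\sigma$ are nested or disjoint, so the same holds for the sets $U(\sigma)$. There are therefore at most $2K$ distinct such sets per player. Group each player's triggers by $U(\sigma)$.

Every earlier cell is a union of current cells. Hence all past values $e_r(z,\sigma)$ are determined by the current cell of $\sigma_i(z)$ and the current group of $\sigma$. This has three consequences.

- The loss vector of leaf $z$ for Player $-i$ depends only on the cell of $\sigma_i(z)$.
- The scalar total of $z$ is $t+(\theta-w(z))c_*-\sum_iu_i(z)c_i$. Here $c_*$ counts the tests $*$, and $c_i$ counts the rounds in which a trigger of Player $i$ had $e=1$ for that cell.
- The loss vector and scalar total of a trigger depend only on its group.

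We store these counters and one structure from Lemma 3 per cell and per group. Anchors that share a structure query it with their own sequence $s$. Thus any $G_t(k)$, and any entry of a current strategy, costs $\tilde O(1)$ time.

*Running time.* Leaves are sampled by Lemma 4, and a round updates $O(K)$ structures. After a split, we regroup the triggers and copy each new cell's or group's data from the one that contained it, in $\tilde O(NK)$ time. Computing $\hat v$ costs $\tilde O(N)$. With Proposition 2, a run takes

$$\tilde O(TK+NK^2)=\tilde O(N/\varepsilon^3)$$

time. We abort if this budget is exceeded, which happens only on the failure event.

*Output.* Store the leaves $z_t$ and a timestamped list of the writes to each memory location. Any past state can then be read with logarithmic overhead. The mediator draws $t$ uniformly, once. At an information set of Player $j$, it recommends the action forced by $\sigma_j(z_t)$ if there is one. Otherwise it samples from $\rho$ in the round-$t$ structure for $y_{t,j}$. This implements $\nu$ in $\tilde O(1)$ time per recommendation. ∎

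## E Proof of Theorem 2

The mediator uses the treeplex $\mathcal M$. The deviator uses a treeplex $\mathcal D$ that first chooses $*$, $1$ or $2$. Below $i$, it has one information set for each trigger $\sigma=(I,a)$ of Player $i$, with actions *obey* and *deviate*. The parent of this set is "obey $\sigma(I)$", or $i$ if $\sigma(I)=\varnothing$. Below "deviate at $\sigma$" is a copy of $Q_i(\sigma(I))$.

The pure strategies of $\mathcal D$ are $*$ and the antichains with pure continuations. Both treeplexes have $O(N^2)$ sequences, and we make their root choices binary.

A pair of strategies generates an *outcome* as follows. First draw $z$ and the deviator's root choice. After $*$, the payoff is $\theta-w(z)$. After $i$, visit the triggers $\sigma\preceq\sigma_i(z)$ in order. If all are obeyed, the payoff is zero. If the deviator deviates at $\sigma$, draw $z'$ from her continuation and the mediator's strategy for Player $-i$ below $z$. The payoff is then $u_i(z')-u_i(z)$.

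By Lemma 1, the expected payoff $g$ of an antichain is its total gain. The probability of each outcome is the product of one coordinate of $\mathcal M$ and one of $\mathcal D$, which we call its two sequences.

An outcome can be sampled with $\tilde O(1)$ coordinate queries. Descend the root choices, locate the deviation by binary search on the nonincreasing probabilities of "obey $\sigma$", and draw $z'$ by Lemma 4. The ancestor lists for the binary search take $O(N^2)$ time to prepare.

Each side runs the anchored learner with one anchor, $s=\varnothing$ and $n=O(N^2)$. In each round, it samples an outcome from its own balanced strategy and the opponent's current strategy. Let $r\in[-1,1]$ be the payoff and $\tau$ its own sequence. The mediator receives the increment $\frac{1+r}{2\mu[\tau]}\mathbf e_\tau$, and the deviator receives $\frac{1-r}{2\mu[\tau]}\mathbf e_\tau$. The expected losses are $(1\pm g)/2$.

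Put $\hat v=1-2G_T^{\mathrm{dev}}/T$, and let $\nu$ be the mediator's average strategy. As in Appendix D, Proposition 2 gives $\max_dg(\nu,d)\le\hat v+2C\eta$, and it gives $\hat v\le6C\eta$ whenever $\theta\le\mathrm{OPT}$. With $\eta=\Theta(\varepsilon)$, the same acceptance test, binary search and timestamped output apply. Each run has $\tilde O(N^2/\varepsilon^2)$ rounds of $\tilde O(1)$ time. ∎

## F Proof of Theorem 3

Let $c$ be given by the OV conjecture for $\alpha/2$. Choose an integer $q\ge\max(2,4c/\alpha)$ and set $\varepsilon=1/(6q^2)$. Given an OV instance $\mathcal A,\mathcal B$, pad the vectors with fewer than $q$ zeros and divide them into $q$ equal blocks. Write $a^j$ for block $j$ of $a$. The game is as follows.

1. Player 2 secretly chooses a pair $(j,v)$ such that $v=b^j$ for some $b\in\mathcal B$.
2. Player 1 chooses a vector $a\in\mathcal A$ or *challenges*. Choosing $a$ ends the game with $u_1=1/q$ and $u_2=\mathbf 1[\langle a^j,v\rangle=0]$.
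3. After a challenge, Player 2 announces some $b\in\mathcal B$ with $b^j=v$.
4. Player 1 sees only $b$ and guesses $j$. She gets $1$ if correct and $0$ otherwise. Player 2 gets $0$.

There are $O(n^{\alpha/4})$ first moves and $O(nq^2)$ nodes below challenges, so $N=O(n^{1+\alpha/4})$. Call a leaf *good* if $u_2=1$. Good leaves have $w=\frac12+\frac1{2q}$, and all other leaves have $w\le\frac12$. Let $\nu$ be a strong $\varepsilon$-optimal EFCE, and let $P$ be its probability of reaching a good leaf.

*Suppose that $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal.* Recommend $a$ to Player 1. Recommend $(j,b^j)$ to Player 2 for a uniform $j$, followed by $b$ if she is challenged. Player 2 gets her maximum utility. Every strategy of Player 1 yields $1/q$, since $b$ reveals nothing about $j$. This is an exact EFCE that always reaches a good leaf. Therefore $\mathrm{OPT}=\frac12+\frac1{2q}$, and

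$$P\ge1-2q\varepsilon=1-\frac1{3q}.$$

*Suppose that there is no orthogonal pair.* A pure plan of Player 2 is a pair $(j,b)$. Let $\nu(a,j,b)$ be the probability that it is drawn together with $a$. For each $(a,b)$, at most $q-1$ indices $j$ lead to a good leaf.

The triggers that recommend some $a\in\mathcal A$ form an antichain. At each of them, let Player 1 challenge and, on seeing $b$, guess an index maximizing $\nu(a,j,b)$. These deviations collect

$$\sum_{a,b}\max_j\nu(a,j,b)\ge\frac P{q-1}$$

and give up at most $1/q$. Hence $P/(q-1)-1/q\le\varepsilon$, so

$$P\le1-\frac1q+(q-1)\varepsilon\le1-\frac5{6q}.$$

The two cases differ by $1/(2q)$, so $O(q^2)$ sampled plays distinguish them with probability $9/10$. An $O(N^{2-\alpha})$-time algorithm would thus solve OV with probability at least $4/5$ in time $O(n^{2-\alpha/2})$, including the construction of the game. This contradicts the choice of $c$. ∎
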